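# Worst-Case Limits of Recycled Preconditioners for the Conjugate Gradient Method on Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric systems $Bx=b$ for which a reference matrix $A$ with $\|B-A\|_F\le t$ is known, where $A,B\succeq I$. For small $t$, Diouane, Gürol, Mouhtal and Orban showed that the conjugate gradient (CG) method with a scaled spectral preconditioner built from $A$ nearly keeps pace with deflated CG. We determine how far this conclusion extends in the worst case. We count the iterations needed in exact arithmetic to halve the energy-norm error, for the worst perturbation and right-hand side and in unrestricted dimension. For scaling parameters $\theta\in[\lambda_n,\lambda_k]$, with $\lambda_n=1$, the two worst-case counts have the same order exactly when $t=O(\sqrt{\theta\lambda_k})$. We then construct, for every large $t$, a reference matrix for which every fixed positive-definite preconditioner chosen from $A$ and $t$ needs $\Omega(t^{2/5}\log t/\log\log t)$ iterations. Deflated CG needs $O(t^{2/5})$, not counting its setup. The lower bound is sharp. The scaled spectral preconditioner attains it by moving all eigenvalues above $t^{4/5}$ to $\theta=t$, whereas the restriction $\theta\in[\lambda_n,\lambda_k]$ forces order $t^{1/2}$.

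## 1. Introduction

We consider a symmetric positive-definite (SPD) system $Bx=b$ that is solved after a related matrix $A$ has been examined. In variational data assimilation, for example, $A$ and $B$ are successive Gauss–Newton matrices. After the usual change of variables, both are bounded below by the identity, but their difference need not be small. We ask how well a preconditioner chosen from $A$ can perform on the set

$$\mathcal B(A,t)=\{B=B^\top:\ B\succeq I,\ \|B-A\|_F\le t\}.$$

There are two standard ways to reuse the $k$ leading eigenpairs of $A$. Deflated CG [13] solves exactly on the span of the eigenvectors, which requires $k$ initial products with $B$. A spectral limited-memory preconditioner [7] avoids these products. Its scaled version [3] sends the selected eigenvalues of $A$ to a common point $\theta$.

The effect of inexact eigenvectors on the spectrum is analyzed by Giraud and Gratton [6] for spectral preconditioners and by Kahl and Rittich [10] for deflation. Nabben and Vuik [12] compare deflation with one particular competitor, the balancing preconditioner. Elzayyadi and Tabeart [5] bound the error made in applying a spectral preconditioner, and on that basis propose values of $\theta$ among the selected eigenvalues. These works do not give lower bounds on iteration counts that cover all preconditioners.

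The closest work is that of Diouane, Gürol, Mouhtal and Orban [4]. They take $B=A+tE$ with a fixed $E$ of unit Frobenius norm, and $\theta\in[\lambda_n,\lambda_k]$. For sufficiently small $t$, under assumptions on spectral gaps and the initial guess, they bound the squared error of $\ell+1$ preconditioned CG (PCG) iterations by a multiple of that of $\ell$ deflated iterations, plus $O(t^2)$. They leave bounds over a class of perturbations as an open direction.

Our aim is to find how far the agreement between the two methods extends over the class $\mathcal B(A,t)$. Our measure is coarser than that of [4]: it is the worst-case number of iterations that halves the error, up to absolute constants and in unrestricted dimension. Theorem 3.2 gives this number for all $t$ and all $\theta\in[\lambda_n,\lambda_k]$, and locates the loss of agreement at $t\asymp\sqrt{\theta\lambda_k}$. We then optimize the preconditioner. For large $t$ and the worst $A\succeq I$, we obtain the following counts.

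| Method, chosen from $A$ and $t$ | Iterations |
|---|---|
| Scaled spectral preconditioner, best $k$ and best $\theta\in[1,\lambda_k]$ | $\Theta(t^{1/2})$ |
| Scaled spectral preconditioner, eigenvalues $\ge t^{4/5}$ selected, $\theta=t$ | $\Theta(t^{2/5}\log t/\log\log t)$ |
| Best fixed SPD preconditioner of any form | $\Theta(t^{2/5}\log t/\log\log t)$ |
| Deflated CG, eigenvalues $\ge t^{4/5}$ selected, setup not counted | $O(t^{2/5})$ |

The third row is our main result, Theorem 3.10. The preconditioner may use all of $A$, may have any number of cluster points, and need not commute with $A$.

Several ingredients are classical. Our upper bounds use Chebyshev polynomials with extra roots at outliers [2], and the mechanism of superlinear convergence under a Frobenius-norm bound [1, 14]. Our lower bounds use the interpolation weights of Greenbaum [8]. The exponent $2/5$ is known, up to logarithms, for quadratics whose Hessian is itself bounded in Frobenius norm [11], so the count for deflated CG serves only as a benchmark. The new contributions are the counts for PCG.

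Section 2 collects the tools for counting iterations. Section 3 treats the scaled spectral preconditioner and then arbitrary preconditioners. Section 4 discusses computational cost and the scope of the examples, and Section 5 concludes.

**Notation:** The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n\ge1$. The orthogonal matrix $[S_k\ \bar S_k]$ contains corresponding eigenvectors, and $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. We call the first $k$ eigenpairs *selected*. The scaled spectral preconditioner is given by

$$U^\theta=\sqrt\theta\,S_k\Lambda_k^{-1/2}S_k^\top+\bar S_k\bar S_k^\top,\qquad M_\theta=(U^\theta)^{-2}.$$

When $k$ is defined by a threshold, we allow $k=0$ and $k=n$. The eigenpairs of $(B,M)$ are those of $M^{-1}B$. The set $\mathbb P_\ell(0)$ consists of the polynomials $p$ with $\deg p\le\ell$ and $p(0)=1$. Logarithms are natural, and the constants in $O$, $\Omega$, $\Theta$ and $\asymp$ are absolute.

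Arithmetic is exact throughout.

## 2. Iteration counts for PCG and deflated CG

**Definition 2.1.** For SPD matrices $B$ and $M$, let $\operatorname{it}(B,M)$ be the least $\ell$ such that PCG with preconditioner $M$ satisfies $\|x^*-x_\ell\|_B\le\frac12\|x^*-x_0\|_B$ for all $b$ and $x_0$. Define $\operatorname{it}_{\rm D}(B,S_k)$ in the same way for deflated CG with basis $S_k$.

PCG is at least as accurate as its restarted version. Replacing $1/2$ by a smaller fixed tolerance therefore changes these counts by at most a constant factor.

If the initial error is $f$, the norm of the $\ell$th PCG error is $\min_{p\in\mathbb P_\ell(0)}\|p(M^{-1}B)f\|_B$. Let $B_{ij}$ be the blocks of $B$ in the basis $[S_k\ \bar S_k]$. The energy-norm errors of deflated CG are those of CG on the Schur complement $C=B_{22}-B_{21}B_{11}^{-1}B_{12}$; see [4, Sections 2 and 3.4]. Hence, for $B\succeq I$,

$$\operatorname{it}_{\rm D}(B,S_k)=\operatorname{it}(C,I),\qquad I\preceq C\preceq B_{22}.\tag{2.1}$$

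We also recall that if $m\ge\sqrt{\beta/\alpha}$, the scaled Chebyshev polynomial in $\mathbb P_m(0)$ for $[\alpha,\beta]\subset(0,\infty)$ is bounded there by $2e^{-2}<1/2$.

**Lemma 2.2.** *Let $\chi,\kappa\ge1$ and $t>0$. If $\chi^{-1}I\preceq H\preceq\kappa I+F$ and $\|F\|_F\le t$, then $\operatorname{it}(H,I)=O\big(\sqrt{\chi\kappa}+(\chi t)^{2/5}\big)$.*

*Proof.* Let $j=1+\lfloor(\chi t)^{2/5}\rfloor$ and $\beta=\kappa+t/\sqrt j$. At most $j$ eigenvalues of $H$ exceed $\beta$. Multiply the Chebyshev polynomial for $[1/\chi,\beta]$ by $1-\xi/\mu$ for each such eigenvalue $\mu$. The product is bounded by $1/2$ on the spectrum. Its degree is at most $j+\lceil\sqrt{\chi\beta}\rceil$, and $\chi\beta\le\chi\kappa+(\chi t)^{4/5}$. ∎

For a finite set $X\subset(0,\infty)$ and $\xi\in X$, define

$$w_X(\xi)=\prod_{y\in X\setminus\{\xi\}}|1-\xi/y|^{-1},\qquad \sigma(X)=\sum_{\xi\in X}w_X(\xi).$$

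The next lemma is the lower-bound argument of [8].

**Lemma 2.3.** *If $X$ consists of $N+1$ distinct eigenvalues of $(B,M)$ and $\sigma(X)<2$, then $\operatorname{it}(B,M)>N$.*

*Proof.* Take $B$-orthonormal eigenvectors $z_\xi$ and set $f=\sum_\xi(w_X(\xi)/\sigma(X))^{1/2}z_\xi$, so that $\|f\|_B=1$. For $p\in\mathbb P_N(0)$, Lagrange interpolation at zero and the Cauchy–Schwarz inequality give

$$1\le\sum_{\xi\in X} w_X(\xi)|p(\xi)|\le\sigma(X)\,\|p(M^{-1}B)f\|_B.\qquad∎$$

Set $\nu_0=1$ and $\nu_j=16j^2$ for $j\ge1$. We call a set of positive numbers $\xi_0<\dots<\xi_N$ *spread* if $\xi_j/\nu_j$ is nondecreasing in $j$.

**Lemma 2.4.**

*(i) Every spread set $X$ satisfies $\sigma(X)<3/2$.*

*(ii) Let $0<\delta\le1$ and $0<y_0\le\dots\le y_{q-1}$. If $X=\{y_he^{h\delta/q}:0\le h<q\}$, then $w_X(\xi)\le(4e/\delta)^{q-1}$ for all $\xi\in X$.*

*Proof.* (i) Increasing the ratios between consecutive points decreases every weight. We may thus take $X=\{\nu_0,\dots,\nu_N\}$. Then $w_X(\nu_0)\le(1-\pi^2/96)^{-1}<1.12$. For $j\ge1$,

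$$w_X(\nu_j)=\frac1{16j^2-1}\cdot\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le\frac2{15j^2},$$

and these terms sum to less than $0.22$.

(ii) Let $\xi_h$ be the $h$th point. Then $|1-\xi_h/\xi_{h'}|\ge1-e^{-|h-h'|\delta/q}\ge|h-h'|\delta/(2q)$. Using $q!\ge e(q/e)^q$, we get

$$w_X(\xi_h)^{-1}\ge\Big(\frac\delta{2q}\Big)^{q-1}h!\,(q-1-h)!\ge\Big(\frac\delta{4q}\Big)^{q-1}(q-1)!\ge\Big(\frac\delta{4e}\Big)^{q-1}.\qquad∎$$

## 3. Deflated CG and PCG over a class of perturbations

### 3.1. Scaling parameters between $\lambda_n$ and $\lambda_k$

For $\kappa\ge1$, $\theta\ge1$ and $t>0$, set

$$\chi=1+\frac{t^2}{\theta(\kappa+t)}.\tag{3.1}$$

By (2.1), the deflated spectrum stays above $1$. The preconditioned spectrum need not, and $\chi$ measures how far it can fall.

**Lemma 3.1.** *Let $B\in\mathcal B(A,t)$. If $\theta\ge1$ and $\lambda_k\ge\kappa$, then $M_\theta\preceq10\chi B$. If $\theta=t\ge1$, then $M_\theta\preceq3B$ for every $k$.*

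*Proof.* Write $x=S_kx_1+\bar S_kx_2$, $a=x_1^\top\Lambda_kx_1$ and $Q=x^\top Bx\ge\|x\|_2^2$. Then

$$x^\top M_\theta x\le a/\theta+Q,\qquad a\le x^\top Ax\le(1+t)Q.$$

This proves the second claim. For the first, it suffices to show that $a\le\big(2+10t^2/(\kappa+t)\big)Q$.

If $t\ge\kappa/4$, this follows from $t\le5t^2/(\kappa+t)$. If $t<\kappa/4$, we discard $x_2^\top B_{22}x_2\ge0$ and use $a\ge\kappa\|x_1\|_2^2$ to obtain

$$Q\ge a-t\|x_1\|_2^2-2t\|x_1\|_2\|x_2\|_2\ge\frac a2-\frac{4t^2}\kappa Q.$$

The claim follows because $8/\kappa\le10/(\kappa+t)$. ∎

**Theorem 3.2.** *Let $1\le\theta\le\kappa$ and $t>0$. Take suprema over all $1\le k<n$, all $A$ with $\lambda_n=1$ and $\lambda_k=\kappa$, and all $B\in\mathcal B(A,t)$. Then*

$$\sup\operatorname{it}_{\rm D}(B,S_k)\asymp\sqrt\kappa+t^{2/5},\qquad \sup\operatorname{it}(B,M_\theta)\asymp\sqrt{\chi\kappa}+(\chi t)^{2/5}.$$

*The second order is attained with $k\le2+\sqrt\chi$.*

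*Proof.* The first upper bound follows from (2.1) and Lemma 2.2. For the second, $\theta\le\lambda_k$ gives $\|U^\theta\|_2\le1$ and $U^\theta AU^\theta\preceq\kappa I$. By Lemma 3.1,

$$(10\chi)^{-1}I\preceq U^\theta BU^\theta\preceq\kappa I+U^\theta(B-A)U^\theta,$$

so Lemma 2.2 applies again.

For the PCG lower bound, let $\psi=\max\{1,(\chi-1)/8\}$, which lies in $[\chi/9,\chi]$. Set

$$N=\Big\lfloor\tfrac14\max\big\{\sqrt{\psi\kappa},(\psi t)^{2/5}\big\}\Big\rfloor,\qquad \xi_j=\nu_j/\psi\quad(0\le j\le N).$$

We build $A$ and $B$ as direct sums. Both begin with the block $\operatorname{diag}(\kappa,1)$, whose first coordinate is selected. For each $j$, we add one block that makes $\xi_j$ an eigenvalue of $(B,M_\theta)$.

If $1\le\xi_j\le\kappa$, we add the unselected entry $\xi_j$ to both matrices.

If $\xi_j>\kappa$, we add the unselected entry $1$ to $A$ and the entry $\xi_j$ to $B$. This case requires $j\ge1$ and $16N^2>\psi\kappa$, hence $N\le(\psi t)^{2/5}/4$. These blocks contribute at most $256N^5/\psi^2\le t^2/4$ to $\|B-A\|_F^2$.

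If $\xi_j<1$, then $\psi>1$, so $\theta\psi=t^2/(8(\kappa+t))\le t$. Let $\lambda=\kappa+\theta/\xi_j\le\kappa+t$. We add $\operatorname{diag}(\lambda,1)$ to $A$, selecting its first coordinate, and add the same block rotated through an angle $\varphi$ to $B$. The block of $M_\theta$ is $\operatorname{diag}(\lambda/\theta,1)$.

The smaller preconditioned eigenvalue of this block equals $1$ at $\varphi=0$. The Rayleigh quotient at the rotated second coordinate vector shows that it is at most $\theta/(\lambda\sin^2\varphi)$. By continuity, it equals $\xi_j$ for some $\varphi$ with $\sin^2\varphi\le\theta/(\lambda\xi_j)<1$. The block then contributes

$$2(\lambda-1)^2\sin^2\varphi\le\frac{2\lambda\theta}{\xi_j}\le\frac{t^2}{4\nu_j}$$

to $\|B-A\|_F^2$. These contributions sum to less than $t^2/3$.

Thus $B\in\mathcal B(A,t)$ and $k\le2+\sqrt\psi/4$. The set $\{\xi_j\}$ is spread, so Lemmas 2.3 and 2.4 give $\operatorname{it}(B,M_\theta)\ge N+1$.

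For deflated CG, use the same construction with $\psi=1$. No rotation occurs, and every $\xi_j$ is an eigenvalue of the Schur complement. ∎

Up to constants, the ratio of the two worst-case counts lies between $\chi^{2/5}$ and $\chi^{1/2}$. With $s=t/\sqrt{\theta\kappa}$, we have $s^2/(1+s)\le\chi-1\le s^2$. The ratio is therefore bounded exactly when

$$t=O\big(\sqrt{\theta\lambda_k}\big).$$

The classical choice $\theta=1$ tolerates perturbations of order $\sqrt{\lambda_k}$. The choices $\theta=\lambda_k$ and $\theta=(\lambda_k+\lambda_n)/2$ of [4] tolerate order $\lambda_k$. Deflated CG keeps its unperturbed order up to $t\asymp\lambda_k^{5/4}$.

The reference matrix in Theorem 3.2 depends on $\kappa$ and $\theta$. The next proposition lets both parameters be tuned after $A$ is given.

**Proposition 3.3.** *Let $t\ge16$. There is a matrix $A$ with $\lambda_n=1$ such that, for every $k\ge1$ and $\theta\in[1,\lambda_k]$, some $B\in\mathcal B(A,t)$ has $\operatorname{it}(B,M_\theta)\ge\sqrt t/16$.*

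*Conversely, for every $A\succeq I$, selecting the eigenvalues $\ge t$ and taking $\theta=t$ gives $\operatorname{it}(B,M_\theta)\le\lceil\sqrt{6t}\rceil$ on $\mathcal B(A,t)$.*

*Proof.* Let $A$ have eigenvalues $1,\dots,\lceil t\rceil$, each of multiplicity $\lceil t\rceil$. Put $N=\lfloor\sqrt t/16\rfloor$ and $\xi_j=4\lambda_k\nu_j/t\le\lambda_k/4$ for $0\le j\le N$. For each $j$, we change the eigenvalue of a different column of $[S_k\ \bar S_k]$.

If $\xi_j\ge1$, the eigenvalue $\lfloor\xi_j\rfloor<\lambda_k$ is unselected, and we replace it by $\xi_j$. If $\xi_j<1$, the eigenvalue $\lambda=\lceil\lambda_k/\xi_j\rceil\le t/(2\nu_j)$ exceeds $\lambda_k$ and is selected. We replace it by $\lambda\xi_j/\theta\in[1,\lambda]$.

The resulting $B$ satisfies $\|B-A\|_F^2\le N+1+\frac{t^2}4\sum_j\nu_j^{-2}<t^2$. The spectrum of $(B,M_\theta)$ contains the spread set $\{\xi_j\}$, which gives the lower bound.

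For the converse, $\|U^\theta\|_2\le1$ and $U^\theta AU^\theta\preceq tI$. With Lemma 3.1, this places the preconditioned spectrum in $[1/3,2t]$. ∎

### 3.2. Scaling at the size of the perturbation

By Lemma 3.1, the choice $\theta=t$ removes the small eigenvalues that slow PCG in Theorem 3.2. It creates a cluster that may lie far above the unselected spectrum. We show that the Frobenius-norm constraint keeps this cluster inexpensive.

**Theorem 3.4.** *Let $1\le\kappa\le t\le\kappa^{5/4}$ and $\theta=t$. Suppose that the selected eigenvalues of $A\succeq I$ are at least $\kappa$ and the others are at most $\kappa$. If an integer $\omega\ge1$ satisfies*

$$\Big(\frac{\sqrt\omega\,\kappa^{5/4}}{2t}\Big)^{\omega}\ge\Big(\frac{5t}\kappa\Big)^2,\tag{3.2}$$

*then $\operatorname{it}(B,M_\theta)\le20\,\omega\sqrt\kappa$ for every $B\in\mathcal B(A,t)$.*

*Proof.* Let $H=U^\theta BU^\theta$, $m=\lceil4\sqrt\kappa\rceil$, $q=\omega m$ and $\eta_j=t/(\kappa\sqrt j)$. Then $H\succeq I/3$ and $\eta_m\le t/(2\kappa^{5/4})\le1/2$.

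We first locate the spectrum. For $j\ge m$, write $B-A=F'+F''$ with symmetric terms satisfying $\operatorname{rank}F'\le j$ and $\|F''\|_2\le t/\sqrt j=\eta_j\kappa$. Let $G=\theta S_kS_k^\top+\kappa\bar S_k\bar S_k^\top$. Since $\kappa(U^\theta)^2\preceq G$,

$$-\eta_jG\preceq U^\theta F''U^\theta\preceq\eta_jG.$$

Moreover, $U^\theta AU^\theta\preceq G$, with equality on the range of $S_k$. By the Courant–Fischer theorem, $U^\theta(A+F'')U^\theta$ has $k$ eigenvalues in $[(1-\eta_j)\theta,(1+\eta_j)\theta]$, and its other eigenvalues are at most $2\kappa$.

A symmetric perturbation of rank $j$ puts at most $j$ eigenvalues into an interval that contained none. Hence $H$ has at most $j$ eigenvalues in each of

$$\big(2\kappa,(1-\eta_j)\theta\big)\quad\text{and}\quad\big((1+\eta_j)\theta,\infty\big).\tag{3.3}$$

Let $Y$ be the set of eigenvalues of $H$ that exceed $2\kappa$ and lie outside $\mathcal C=[(1-\eta_q)\theta,(1+\eta_q)\theta]$. Taking $j=q$ in (3.3) gives $|Y|\le2q$. Taking $j=m$ shows that at most $m$ points of $Y$ lie below $\theta/2$.

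Let $c\in\mathbb P_m(0)$ be the Chebyshev polynomial for $[1/3,2\kappa]$, and define

$$p(\xi)=c(\xi)\,(1-\xi/\theta)^q\prod_{\mu\in Y}(1-\xi/\mu).$$

This polynomial vanishes on $Y$ and is bounded by $1/2$ on $[1/3,2\kappa]$.

Now let $\xi\in\mathcal C$ with $\xi>2\kappa$. The bound $\cosh(m\operatorname{arccosh}y)\le(2y)^m$ for $y\ge1$ gives $|c(\xi)|\le\frac12(5t/\kappa)^m$. A factor $|1-\xi/\mu|$ is at most $t/\kappa$ if $\mu<\theta/2$, and at most $2$ otherwise. By (3.2),

$$|p(\xi)|\le\tfrac12(5t/\kappa)^{2m}(4\eta_q)^q\le\tfrac12.$$

Finally, $\deg p\le m+3q\le20\,\omega\sqrt\kappa$. ∎

**Corollary 3.5.** *Let $A\succeq I$, $B\in\mathcal B(A,t)$ and $\theta=t$.*

*(i) If $0<\varepsilon\le1/4$ and $\lambda_k\le t\le\lambda_k^{5/4-\varepsilon}$, then $\operatorname{it}(B,M_\theta)=O(\sqrt{\lambda_k}/\varepsilon)$.*

*(ii) If $t$ is sufficiently large and the eigenvalues $\ge t^{4/5}$ are selected, then*

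$$\operatorname{it}(B,M_\theta)=O\Big(\frac{t^{2/5}\log t}{\log\log t}\Big),\qquad\operatorname{it}_{\rm D}(B,S_k)=O(t^{2/5}).$$

*Proof.* For (i), take $\kappa=\lambda_k$ and $\omega=\max\{16,\lceil1/(2\varepsilon)\rceil\}$. The left side of (3.2) is at least $2^{16}\sqrt\kappa$, and the right side is at most $25\sqrt\kappa$.

For (ii), take $\kappa=t^{4/5}$ and $\omega=\lceil\log t/\log\log t\rceil$. The two sides of (3.2) are $t^{1/2+o(1)}$ and $25t^{2/5}$. The bound for deflated CG follows from (2.1) and Lemma 2.2. ∎

### 3.3. Spectral analysis of an arbitrary preconditioner

We now prepare the proof that no preconditioner improves the order in Corollary 3.5(ii). The following perturbation moves chosen eigenvalues without requiring $M$ to commute with $B$.

**Lemma 3.6.** *Let $B$ and $M$ be SPD. Let the columns $z_j$ of $Z$ be $B$-orthonormal eigenvectors of $(B,M)$ with eigenvalues $y_j$, and let $\rho_j\ge1$. Then*

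$$B'=B+\sum_j(\rho_j-1)(Bz_j)(Bz_j)^\top$$

*satisfies $B'\succeq B$ and $B'z_j=\rho_jy_jMz_j$. Moreover,*

$$\|B'-B\|_F\le\|BZ\|_2^2\Big(\sum_j(\rho_j-1)^2\Big)^{1/2},\qquad\|BZ\|_2^2\le\|B\|_2.$$

*Proof.* Orthonormality gives $B'z_j=\rho_jBz_j$. The bounds follow from $B'-B=(BZ)\operatorname{diag}(\rho_j-1)(BZ)^\top$ and the fact that $B^{1/2}Z$ has orthonormal columns. ∎

We say that this perturbation *moves* $y_j$ to $\rho_jy_j$, and we call its Frobenius norm the *cost*. When disjoint groups of vectors from one eigenbasis are moved together, the total cost is at most the sum of their costs.

For the rest of Section 3, $t$ exceeds a sufficiently large absolute constant, and all $o(\cdot)$ terms are uniform in $M$. Set

$$T=\log t,\quad L=10\log T,\quad R=\frac T{20L},\quad m=\Big\lfloor\frac{t^{2/5}}{16}\Big\rfloor,\quad N=\Big\lfloor\frac{mR}{336}\Big\rfloor.\tag{3.4}$$

Then $m<N\le mT$ and $N\asymp t^{2/5}\log t/\log\log t$. With $r=\lfloor9T/10\rfloor$ and $D=\lceil t^3\rceil$, the reference matrix is

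$$A=\bigoplus_{i=0}^re^iI_{d_i},\qquad d_i=D^{r+1-i}.\tag{3.5}$$

In particular, $\lambda_n=1$ and $\|A\|_2\le t^{9/10}$. We will derive a contradiction from the following assumption.

**Assumption 3.7.** The SPD matrix $M$ satisfies $\operatorname{it}(B,M)\le N$ for all $B\in\mathcal B(A,3t/4)$.

Fix an $A$-orthonormal eigenbasis of $(A,M)$. Let $P_i$ be the positive part of $A-e^iI$. We call a basis vector $z$ *$i$-cheap* if $z^\top A^{1/2}P_iA^{1/2}z\le1/t$.

**Lemma 3.8.** *Let Assumption 3.7 hold and let $0\le i\le r$.*

*(i) At most $d_i/4$ basis vectors are not $i$-cheap.*

*(ii) If $Z$ consists of at most $N+1$ $i$-cheap basis vectors, then $\|AZ\|_2^2\le2e^i$.*

*(iii) Any collection of at least $d_i/4$ basis vectors contains $N+1$ whose eigenvalues differ by a factor of at most $16$.*

*Proof.* (i) The vectors $A^{1/2}z$ form an orthonormal basis. The number of exceptions is thus at most

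$$t\operatorname{tr}P_i\le t^2\sum_{j>i}d_j\le\frac{t^2d_i}{D-1}\le\frac{d_i}4.$$

(ii) Let $Q=A^{1/2}Z$. Since $A\preceq e^iI+P_i$ and $N+1\le t$,

$$\|AZ\|_2^2=\|Q^\top AQ\|_2\le e^i+\operatorname{tr}(Q^\top P_iQ)\le e^i+1.$$

(iii) Let $\xi_0$ be the least eigenvalue of $(A,M)$. While possible, let $\xi_{j+1}$ be the least eigenvalue that is at least $16\xi_j$. This sequence is spread because $\nu_{j+1}/\nu_j\le16$. By Lemmas 2.3 and 2.4 and the assumption, it has at most $N$ terms. Hence at most $N$ intervals $[\xi_j,16\xi_j)$ cover the spectrum. The claim follows from $d_i/4\ge N(N+1)$. ∎

By (i) and (iii), there is a set $Z_0$ of $N+1$ $0$-cheap basis vectors whose eigenvalues differ by a factor of at most $16$. Scaling $M$ does not change the PCG iterates, so we normalize these eigenvalues to lie in $[1/16,1]$. By (ii), moving any of them to targets $\xi_j\ge1$ costs at most

$$32\Big(\sum_j\xi_j^2\Big)^{1/2}.\tag{3.6}$$

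The next lemma shows that $M$ cannot reduce the large eigenvalues of $A$ by much. If it did, a perturbation that lowers them would create small outliers.

**Lemma 3.9.** *Let Assumption 3.7 hold, with the normalization above. For each $0\le i\le r$, there are a number $g\ge T^{-3}e^i$ and $N+1$ $i$-cheap basis vectors with eigenvalues in $[g,16g]$.*

*Proof.* Let $a=T^{-3}$ and $J=\lceil T^{3/2}\rceil<N$. By Lemma 3.8(i) and (iii), it suffices to show that at least $d_i/2$ eigenvalues of $(A,M)$ are at least $ae^i$. Suppose otherwise.

The basis vectors outside $Z_0$ with eigenvalues below $ae^i$ then span a subspace of codimension less than $d_i/2+N+1$. Its intersection with $\ker(A-e^iI)$ has dimension at least $J+1$. Let $W$ have $J+1$ orthonormal columns in this intersection, and set

$$B_1=A-(e^i-1)WW^\top.$$

Then $I\preceq B_1\preceq A$. For $x$ in the range of $W$,

$$x^\top B_1x=e^{-i}x^\top Ax\le a\,x^\top Mx.$$

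Hence $(B_1,M)$ has eigenvalues $y_0\le\dots\le y_J\le a$.

For $z\in Z_0$, we have $W^\top z=e^{-i}W^\top Az=0$, so $B_1z=Az$. These vectors remain $B_1$-orthonormal eigenvectors with the same eigenvalues, and (3.6) still applies. Since $a<1/16$, they are $B_1$-orthogonal to the eigenvectors for $y_0,\dots,y_J$.

Apply Lemma 3.6 to $B_1$. Move $y_j$ to $\nu_jy_j$ for $0\le j\le J$. Also move $N-J$ eigenvalues belonging to $Z_0$ to the targets $a\nu_j\ge1$, $J<j\le N$. The resulting $N+1$ eigenvalues form a spread set. The resulting matrix $B\succeq I$ satisfies

$$\|B-A\|_F\le t^{9/10}(1+16J^2)\sqrt{J+1}+512\,aN^{5/2}=o(t),$$

because $N^{5/2}\le T^{5/2}t$. By Lemmas 2.3 and 2.4, this contradicts Assumption 3.7. ∎

### 3.4. Comparison between the best preconditioner and deflated CG

We can now prove the main result.

**Theorem 3.10.** *For all sufficiently large $t$,*

$$\sup_{A\succeq I}\ \min_{M\succ0}\ \max_{B\in\mathcal B(A,t)}\operatorname{it}(B,M)\ \asymp\ \frac{t^{2/5}\log t}{\log\log t},$$

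*where the supremum runs over all dimensions.*

*More precisely, let $N$ and $A$ be given by (3.4) and (3.5). For every SPD matrix $M$, some $B\in\mathcal B(A,3t/4)$ has $\operatorname{it}(B,M)>N$. For the same $B$, deflating the eigenvalues of $A$ that are at least $t^{4/5}$ gives $\operatorname{it}_{\rm D}(B,S_k)=O(t^{2/5})$.*

*Proof.* The upper bounds are Corollary 3.5(ii). For the lower bound, suppose that Assumption 3.7 holds. We first construct a set $X$ of $N+1$ eigenvalues, consisting of a spread set and a sequence of clusters above it. We then bound the cost of the construction. Finally, we show that $\sigma(X)<2$.

*Step 1: construction.* Move $m+1$ eigenvalues belonging to $Z_0$ to $X_0=\{\nu_0,\dots,\nu_m\}$. Set

$$N_0=m+1,\qquad v_0=144,\qquad g_0=t^{4/5}e^{Lv_0},\qquad\phi(v)=v+16\sqrt v.$$

The integer $N_j$ will count the points placed through stage $j$. We maintain the invariant

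$$N_j\ge\frac m{336}\,\phi(v_j)\qquad\text{whenever }N_j\le N.\tag{3.7}$$

It holds for $j=0$ because $\phi(144)=336$.

Suppose that $N_{j-1}\le N$. Define

$$u_j=v_{j-1}+\sqrt{v_{j-1}},\qquad i_j=\big\lceil\tfrac45T+Lu_j+3\log T\big\rceil,\qquad\delta_j=e^{-L(u_j+1)}.$$

By (3.7), $u_j\le\phi(v_{j-1})\le336N/m\le R$. Thus $Lu_j\le T/20$ and $i_j\le r$.

Lemma 3.9 provides $N+1$ $i_j$-cheap vectors with eigenvalues in $[g_j,16g_j]$, where $g_j\ge t^{4/5}e^{Lu_j}$. Define $v_j\ge u_j$ by $g_j=t^{4/5}e^{Lv_j}$, and set

$$m_j=\min\Big\{N+1-N_{j-1},\ 1+\Big\lfloor N_{j-1}\frac{v_j-v_{j-1}-2}{u_j+2}\Big\rfloor\Big\},\qquad N_j=N_{j-1}+m_j.\tag{3.8}$$

Take $m_j$ of these vectors, with eigenvalues $y_0\le\dots\le y_{m_j-1}$, and move $y_h$ to $y_he^{h\delta_j/m_j}$. The new points form a set $X_j\subset[g_j,44g_j]$. Since $v_j-v_{j-1}\ge12$, different stages use different basis vectors.

We check (3.7). If $N_j\le N$, the minimum in (3.8) is its second argument. Put $z=v_{j-1}^{-1/2}\le1/12$ and $\Delta=v_j-v_{j-1}\ge1/z$. Then $\Delta-2\ge\Delta(1-2z)$ and $u_j+2\le v_{j-1}(1+2z)$. Therefore

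$$\phi(v_{j-1})\frac{m_j}{N_{j-1}}\ge\Delta\,\frac{(1+16z)(1-2z)}{1+2z}\ge\Delta(1+8z)\ge\phi(v_j)-\phi(v_{j-1}).$$

The middle inequality is equivalent to $z\le1/12$, and the last follows from the concavity of $\phi$. Hence $N_j/N_{j-1}\ge\phi(v_j)/\phi(v_{j-1})$, which proves (3.7).

The construction thus continues until $N_j=N+1$. Since $u_{j+1}\ge u_j+12$ and $u_j\le R$, it has at most $T$ stages. Let $X$ be the union of the sets $X_j$, and let $B\succeq A$ be the matrix obtained by making all the moves.

*Step 2: cost.* By (3.6), the set $X_0$ costs at most $512m^2\sqrt{m+1}\le(1/2+o(1))t$.

For $j\ge1$, every factor used in $X_j$ satisfies $\rho-1\le2\delta_j$. By Lemma 3.8(ii), this set costs at most

$$4e^{i_j}\delta_j\sqrt N\le4e\,T^3t^{4/5}e^{-L}\sqrt N\le4e\,T^{-13/2}\,t.$$

Summing over at most $T$ stages shows that $B\in\mathcal B(A,3t/4)$.

*Step 3: weights.* The $N-m$ points outside $X_0$ are at least $g_0\ge\nu_N$. Replacing them by $\nu_{m+1},\dots,\nu_N$ can only increase the weights of the points in $X_0$. Lemma 2.4(i) therefore gives

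$$\sum_{\xi\in X_0}w_X(\xi)<3/2.$$

Now let $\xi\in X_j$ with $j\ge1$. We split $w_X(\xi)^{-1}$ into three products.

The $N_{j-1}$ points from earlier stages are at most $44g_{j-1}$. Each contributes a factor of at least

$$\frac{e^{L(v_j-v_{j-1})}}{44}-1\ge e^{L(v_j-v_{j-1}-1)}.$$

By Lemma 2.4(ii) and (3.8), the other points of $X_j$ together contribute at least

$$\Big(\frac{\delta_j}{4e}\Big)^{m_j-1}\ge e^{-L(u_j+2)(m_j-1)}\ge e^{-LN_{j-1}(v_j-v_{j-1}-2)}.$$

Each point $y$ from a later stage satisfies $\xi/y\le44e^{-12L}\le e^{-L}$. These points together contribute at least $(1-e^{-L})^N\ge e^{-m}$.

Multiplying the three bounds gives $w_X(\xi)^{-1}\ge e^{LN_{j-1}-m}\ge e^m$. Hence

$$\sigma(X)<3/2+Ne^{-m}<2.$$

Lemma 2.3 now gives $\operatorname{it}(B,M)>N$, which contradicts Assumption 3.7. ∎

Theorem 3.10 shows that no fixed preconditioner stays within a constant factor of deflated CG uniformly over $A$, $t$ and $\mathcal B(A,t)$. It also shows that one cluster point suffices for the optimal order. Several cluster points, or a preconditioner unrelated to the eigenvectors of $A$, can improve only the constant in this worst case.

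## 4. Computational cost and scope of the examples

### 4.1. Products with the perturbed matrix

The separation in Theorem 3.2 persists when deflated CG is charged for its $k$ setup products. Take $t=\kappa^{6/5}$ and any $\theta\in[\kappa/2,\kappa]$, a range that contains both choices recommended in [4]. Then $\chi\asymp\kappa^{1/5}$, and the example has $k=O(\kappa^{1/10})$. Deflated CG uses $O(\kappa^{1/2})$ products in total, while PCG needs $\Omega(\kappa^{3/5})$. By Corollary 3.5(i), changing only the scalar $\theta$ to $t$ restores the count $O(\kappa^{1/2})$.

Theorem 3.10, in contrast, separates iteration counts only. Its example has dimension $t^{O(\log t)}$, and forming the deflation projector would cost more than the iterations saved. The constant in its lower bound is about $10^{-6}$, so the result is asymptotic. It does not cover methods that update a matrix approximation during the solve, such as [9].

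### 4.2. Initial guesses and simple eigenvalues

The analysis in [4] assumes $S_k^\top(b-Ax_0)=0$. Our lower bounds hold under this restriction as well. Every example satisfies the strict inequalities $\|B-A\|_F<t$ and $\sigma(X)<2$. We may therefore add a small positive multiple of $I$ to $B$ so that $K=S_k^\top(B-A)S_k$ is nonsingular. For any prescribed initial error $f$, the choice

$$x_0=-S_kK^{-1}S_k^\top Bf,\qquad b=B(x_0+f)$$

then gives $S_k^\top(b-Ax_0)=0$ and $x_0=S_k\Lambda_k^{-1}S_k^\top b$.

The analysis in [4] also assumes simple eigenvalues. In Theorem 3.2 with $\kappa>1$, a small diagonal change of $A$ makes its eigenvalues simple while preserving $\lambda_n$, $\lambda_k$, the selected subspace and the two strict inequalities. In Theorem 3.10, the lower bound for radius $t$ holds for every $A'\succeq I$ with $\|A'-A\|_F\le t/4$, because $\mathcal B(A,3t/4)\subset\mathcal B(A',t)$. This includes matrices with simple eigenvalues.

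## 5. Conclusion

We determined worst-case iteration counts for recycled preconditioners when $A,B\succeq I$ and $\|B-A\|_F\le t$. For $\lambda_n=1$ and $\theta\in[\lambda_n,\lambda_k]$, the scaled spectral preconditioner has the same worst-case order as deflated CG exactly when $t=O(\sqrt{\theta\lambda_k})$. The choice $\theta=t$ extends this agreement to $\lambda_k\le t\le\lambda_k^{5/4-\varepsilon}$ for each fixed $\varepsilon>0$. When the selected eigenvalues are those above $t^{4/5}$, the same choice has the optimal worst-case order among all fixed SPD preconditioners. The remaining factor $\log t/\log\log t$ relative to deflated CG cannot be removed.

The choice $\theta=t$ requires an upper bound on the perturbation size, and its analysis relies on the removal of large outliers in exact arithmetic. Its behavior in finite precision is not addressed here. It also remains open whether the lower bound of Theorem 3.10 holds in dimension polynomial in $t$.
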